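\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cinf}{C_\infty}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Corruption-Robust Linear Bandits:\\ A Short Proof of the Minimax Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does optimal learning from corrupted linear rewards require? \citet{liu2024} showed that regret $\otil(d\sqrt T+\sqrt d\,\Cinf)$ is attainable with high probability in adversarial linear bandits with weak corruption $\Cinf$. We give a short proof, with no loss in the logarithmic factors. The learner runs multiplicative weights and chooses its exploration bonus to minimize the total weight. The analysis consists of one derivative, a telescoping product, two moments of a ridge estimator, and the inequalities of Markov and Azuma--Hoeffding.

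Applied to rescaled copies of the actions, the same argument gives $\otil(d\sqrt T+dC)$ regret under strong corruption $C$. This recovers the other corruption upper bounds of \citet{liu2024}, stochastic and adversarial, and the recent improvement of \citet{di2026}.
\end{abstract}

\section{Introduction}

Corrupted feedback biases a bandit learner's reward estimates. The bias is largest in the directions that the learner rarely samples, and when rewards change over time, the best action in hindsight may lie in such a direction. A robust learner must therefore favor poorly sampled actions, at a cost no larger than the corruption justifies.

\citet{liu2024} determined this cost for linear bandits under weak corruption. Their main theorem (Theorem~5.1 there) gives regret $\otil(d\sqrt T+\sqrt d\,\Cinf)$ against an adaptive adversary, a rate that was previously unknown even for stochastic rewards. Its proof lifts the problem to covariance matrices and runs follow-the-regularized-leader (FTRL) with a log-determinant regularizer and forced exploration. A bonus, built by eigendecomposition, is coupled to the policy through a fixed-point problem. Five error terms are then bounded separately, using a Bregman divergence inequality and a strengthened Freedman inequality.

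We show that one potential function can replace this construction. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:weak}, we obtain the adversarial $\Cinf$ bound from multiplicative weights and one convex minimization per round. No lifting, fixed point, optimal design, Bregman divergence or Freedman-type inequality is needed. The cost of the bonus requires no separate estimate.
\item In Section~\ref{sec:strong}, we extend the argument to strong corruption. This gives the $\otil(d\sqrt T+dC)$ bound of \citet{di2026}, with a leading term smaller by a factor $\sqrt{\log T}$.
\item In Section~\ref{sec:stoch}, we deduce the stochastic theorem of \citet{liu2024}, including its logarithmic factors, as a special case.
\end{enumerate}
We prove that the same guarantees are attainable under the same assumptions, using different algorithms from those of \citet{liu2024}. We do not revisit their results on gap-dependent misspecification.

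The increasing quadratic bonus is an idea of \citet{liu2024}. Selecting an increasing matrix through a log-determinant problem is due to \citet{di2026}. Section~\ref{sec:potential} compares these designs with ours, and Appendix~\ref{app:related} credits the remaining ingredients. The proofs, in Appendices~\ref{app:weak} and~\ref{app:strong}, use no result from either paper.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

We use the model of \citet{liu2024}. The action set $\calA$ lies in the Euclidean unit ball of $\R^d$, and there are $T\ge2$ rounds. Before round $t$, the environment uses the history to choose a vector $\theta_t$ and a function $\epsilon_t(\cdot):\calA\to[-1,1]$, where $\|\theta_t\|_2\le\sqrt d$ and $|a^\top\theta_t|\le1$ on $\calA$. The learner draws $a_t$ and sees only
\[
r_t=a_t^\top\theta_t+\epsilon_t(a_t)+\zeta_t\in[-3,3].
\]
The noise $\zeta_t\in[-1,1]$ has mean zero given the past and the learner's draw. Rewards are \emph{stochastic} if $\theta_t$ is constant and \emph{adversarial} in general. Performance is measured by
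\[
\Reg_T=\sup_{u\in\calA}\sum_{t=1}^T(u-a_t)^\top\theta_t .
\]
Write $\epsilon_t=\sup_a|\epsilon_t(a)|$. As in the theorems we reprove, the learner knows either a \emph{weak} budget $\Cinf\ge\sum_t\epsilon_t$ or a \emph{strong} budget $C\ge\sum_t|\epsilon_t(a_t)|$. The confidence parameter is $\delta\in(0,1)$. We assume $d\le T$, since otherwise all our bounds follow from $\Reg_T\le2T$.

\paragraph{Notation.}
We write $\|x\|_B^2=x^\top Bx$ and $\langle q,f\rangle=\sum_vq(v)f(v)$. The expectation $\E_t$ conditions on everything preceding the learner's draw in round $t$, including $\theta_t$ and $\epsilon_t(\cdot)$. Let $\mu_t=\E_t[a_t]$ and $R(u)=\sum_t(u-\mu_t)^\top\theta_t$. Since $a_t^\top\theta_t\in[-1,1]$, the Azuma--Hoeffding inequality gives, for any $L>0$,
\begin{equation}\label{eq:azuma}
\Reg_T\le\sup_{u\in\calA}R(u)+\sqrt{2TL}\qquad\text{with probability at least }1-e^{-L}.
\end{equation}
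Weights are updated with the positive function $\psi(x)=1+x+x^2/2$. Since $\psi(x)\psi(-x)=1+x^4/4$,
\begin{equation}\label{eq:psi}
-\log\psi(x)\le\log\psi(-x)\qquad\text{for every }x\in\R.
\end{equation}

\paragraph{Finite Action Sets.}
A maximal $1/T$-separated subset of $\calA$ has at most $(3T)^d$ points, by comparing volumes. Restricting play to this subset preserves both budgets and adds at most $\sqrt d$ to the regret. We therefore describe the algorithms for finite $\calA$, with $K=|\calA|$, and take $K\le(3T)^d$ for general action sets.

\section{One Potential for Both Corruption Measures}\label{sec:potential}

Table~\ref{tab:bounds} lists the upper bounds. The terms $d\sqrt T$, $\sqrt d\,\Cinf$ and $dC$ are unavoidable up to logarithms \citep{dani2007,lattimore2020,bogunovic2021}.

\begin{table}[ht]
\centering\small
\caption{High-probability regret for general action sets, up to constants, with $\ell=\log(T/\delta)$. The first row assumes stochastic rewards, and the others allow adversarial rewards. The finite-action bound of \citet{di2026} is evaluated on a net.}
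\label{tab:bounds}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Work & $\Cinf$ bound & $C$ bound\\ \hline
\citet{liu2024}, Thm.~4.1 & $d\sqrt{T\ell}+\sqrt d\,\Cinf\log T$ & $d\sqrt{T\ell}+dC\log T$\\ \hline
\citet{liu2024}, Thms.~5.1, 5.2 & $d\sqrt T\,\ell+\Cinf\sqrt{d\log T}$ & $\otil(\sqrt{d^3T}+dC)$\\ \hline
\citet{di2026} & -- & $d\sqrt{T\ell\log T}+dC\log T$\\ \hline
Theorem~\ref{thm:weak} & $d\sqrt{T\ell\log T}+\Cinf\sqrt{d\log T}$ & --\\ \hline
Theorem~\ref{thm:both} & $d\sqrt{T\ell}+\Cinf\sqrt{d\log T}$ & $d\sqrt{T\ell}+dC\log T$\\ \hline
\end{tabular}
\end{table}

If $M_t$ is the second-moment matrix of the sampled action, weak corruption biases the least-squares estimate of $u^\top\theta_t$ by at most $\epsilon_t\|u\|_{M_t^{-1}}$. If one matrix $B_T$ dominates every $M_t^{-1}$, the total bias is at most $\Cinf\|u\|_{B_T}$. A bonus $\alpha\|u\|_{B_T}^2$ then cancels it, up to $\Cinf^2/(4\alpha)$. The difficulty is to build this matrix online and cheaply, given that the bonus itself changes $M_t$.

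\paragraph{Earlier bonus designs.}
\citet{liu2024} let $B_t$ be a minimal matrix above both $B_{t-1}$ and $M_t^{-1}$. They resolve the circularity by a fixed point, following \citet{zimmert2022}, and bound the cost of the bonus through the growth of $\log\det B_t$.

\citet{di2026} obtain the required domination from the first-order conditions of a monotone log-determinant problem. Their matrix assigns a radius to each action, and the radii weight an entropy regularizer. Their algorithm also uses lifted actions whitened by an optimal design, a floor on the probabilities, and a centered kernel estimator. Its analysis treats the FTRL penalty, drift, stability and estimation errors. Their bound concerns $C$, and substituting $C\le\Cinf$ gives only $d\Cinf$.

\paragraph{Bonus design by minimizing the total weight.}
We put the bonus and the log-determinant inside the sum of weights that the usual multiplicative-weights proof tracks, and then minimize that sum. Changing the bonus can then only decrease the potential.

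Let $\calV$ be a family of $N$ vectors in the unit ball, with repetitions allowed. Its weights satisfy $w_1(v)=1$ and $w_{t+1}(v)=w_t(v)f_t(v)$ for some factors $f_t(v)>0$. Fix $\eta,\alpha,\gamma>0$ and a cap $D\in(0,\infty]$. \emph{The main theorem uses only $\calV=\calA$ and $D=\infty$.} For $B\succ0$, set
\[
h(B)=\tr(\gamma B)-\log\det(\gamma B),\qquad H=1+h(I)=1+d\gamma+d\log(1/\gamma).
\]
Starting from $B_0=I$, define
\begin{equation}\label{eq:W}
W_t(B)=e^{\eta\alpha h(B)}\sum_{v\in\calV}w_t(v)\,e^{\eta\alpha\min\{\|v\|_B^2,\,D\}},
\qquad B_t\in\argmin_{B\succeq B_{t-1}}W_t(B).
\end{equation}
Applying $x-\log x\ge\max\{1,x/2\}$ to the eigenvalues of $\gamma B$ gives
\begin{equation}\label{eq:h}
h(B)\ge\max\{d,\ \gamma\tr(B)/2\}.
\end{equation}
Hence $H\ge d+1$. Also, the continuous function $W_t$ tends to infinity with $\tr(B)$, so its minimum is attained. Ties are broken lexicographically.

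Let $q_t(v)$ be the fraction of $W_t(B_t)$ contributed by $v$. Call $v$ \emph{active} in round $t$ if $\|v\|_{B_t}^2<D$, and put
\begin{equation}\label{eq:M}
M_t=\gamma I+\sum_{v\text{ active}}q_t(v)\,vv^\top,
\qquad\text{so that}\qquad
\sum_{v\text{ active}}q_t(v)\|v\|_{M_t^{-1}}^2\le d .
\end{equation}

\section{Adversarial Linear Bandits}

\subsection{The $\Cinf$ Bound}\label{sec:weak}

Algorithm~\ref{alg:weak} takes $\calV=\calA$ and $D=\infty$, so every action is always active. Its matrix step minimizes $\log W_t$, which is strictly convex. Because $\psi$ is quadratic, the analysis needs only two moments of the estimator. There is no need to control its range by forced exploration.

\begin{algorithm}[ht]
\caption{Multiplicative weights with a minimizing bonus (for the $\Cinf$ bound)}\label{alg:weak}
\textbf{Parameters}: $\gamma=\frac1{dT^2}$, $L=\log\frac{K+2}\delta$, $\eta=\sqrt{\frac L{HT}}$, $\alpha=5\eta T+\frac{\Cinf+1}{\sqrt H}$.\;
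Set $w_1\equiv1$ and $B_0=I$.\;
\For{$t=1,\dots,T$}{
Let $B_t$ minimize $\eta\alpha h(B)+\log\sum_aw_t(a)e^{\eta\alpha\|a\|_B^2}$ over $B\succeq B_{t-1}$.\;
Draw $a_t\sim q_t$, where $q_t(a)\propto w_t(a)e^{\eta\alpha\|a\|_{B_t}^2}$, and observe $r_t$.\;
Set $\hat\theta_t=M_t^{-1}a_tr_t$, where $M_t=\gamma I+\sum_aq_t(a)aa^\top$.\;
Set $w_{t+1}(a)=w_t(a)f_t(a)$, where $f_t(a)=\psi(\eta\,a^\top\hat\theta_t)$.\;
}
\end{algorithm}

The following guarantee is proved in Appendix~\ref{app:weak}. Its last bound is that of Theorem~5.1 of \citet{liu2024}, with the logarithms given by their proof.

\begin{theorem}\label{thm:weak}
With probability at least $1-\delta$, Algorithm~\ref{alg:weak} has
\[
\Reg_T\le14\sqrt{HLT}+3(\Cinf+1)\sqrt H,\qquad\text{where }H=\order(d\log T).
\]
For a general action set, this gives $\Reg_T=\order\big(d\sqrt T\log(T/\delta)+\Cinf\sqrt{d\log T}\big)$.
\end{theorem}

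\subsection{The $C$ Bound}\label{sec:strong}

A strong adversary can save its budget for rounds in which $\|a_t\|_{M_t^{-1}}$ is large. We limit the influence of those rounds with a finite cap $D$. So that the cap never removes an action altogether, we keep a copy $sa$ of each action $a$ at every scale $s$ in
\[
S=\{2^{-j}:j=0,1,\dots,\lceil2\log_2T\rceil\}.
\]
Thus $\calV=(sa)_{(a,s)\in\calA\times S}$ and $N=K|S|$. Each copy $v=sa$ keeps its label $(a,s)$, and its weight tracks $s$ times the learner's regret against $a$.

\begin{algorithm}[ht]
\caption{Multiplicative weights over scaled actions (for the $\Cinf$ and $C$ bounds)}\label{alg:both}
\textbf{Parameters}: $L=\log\frac{N+2}\delta$, $\eta=\sqrt{\frac L{dT}}$, $\gamma=\eta^4$, $D=8H$, and $\alpha=(164\sqrt{dTL}+\Gamma)/H$, where $\Gamma=8\sqrt H\Cinf$ or $\Gamma=18HC$, according to the known budget.\;
Set $w_1\equiv1$ and $B_0=I$.\;
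\For{$t=1,\dots,T$}{
Compute $B_t$, $q_t$ and $M_t$ as in \eqref{eq:W} and \eqref{eq:M}. Let $z_t=\sum_{v=sa\text{ active}}s\,q_t(v)$.\;
Draw an active copy $s_ta_t$, giving $v=sa$ probability $s\,q_t(v)/z_t$.\;
Play $a_t$, observe $r_t$, and set $\hat\theta_t=z_ts_tM_t^{-1}a_tr_t$.\;
For active $v=sa$, set $X_t(v)=\eta s(a^\top\hat\theta_t-r_t)$ and $b_t(v)=5\eta^2(1+\|v\|_{M_t^{-1}})^2$. For inactive $v$, set both to zero.\;
Set $w_{t+1}(v)=w_t(v)f_t(v)$, where $f_t(v)=\psi(X_t(v))\,e^{b_t(v)}$.\;
}
\end{algorithm}

To compete with $u$, we use its largest copy that stays active. If that copy is $u$ itself, its bias is small. Otherwise, its bonus is large enough to force $R(u)\le0$. The term $b_t$ pays for the variance round by round, which saves a factor $\sqrt{\log T}$ over Theorem~\ref{thm:weak}. The proof is in Appendix~\ref{app:strong}.

\begin{theorem}\label{thm:both}
With probability at least $1-\delta$, Algorithm~\ref{alg:both} has
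\[
\Reg_T=\order\Big(\sqrt{dT\log(KT/\delta)}\Big)+
\begin{cases}
\order\big(\Cinf\sqrt{d\log T}\big)&\text{if it is given }\Cinf,\\
\order(dC\log T)&\text{if it is given }C.
\end{cases}
\]
For a general action set, the first term is $\order(d\sqrt{T\log(T/\delta)})$.
\end{theorem}

\section{Stochastic Linear Bandits}\label{sec:stoch}

Taking $\theta_t$ constant in Theorem~\ref{thm:both} gives the guarantee of Theorem~4.1 of \citet{liu2024}, as well as its finite-action version. A separate elimination argument is not needed.

\begin{corollary}
Given $Z=\sqrt d\,\Cinf$ or $Z=dC$, a learner can ensure $\Reg_T=\order(d\sqrt{T\log(T/\delta)}+Z\log T)$ with probability at least $1-\delta$. For $K$ actions, the first term can be replaced by $\sqrt{dT\log(KT/\delta)}$.
\end{corollary}

\section{Open Problems}

Both algorithms store weights for every action, which takes space exponential in $d$ on a net. It would be useful to implement the potential \eqref{eq:W} efficiently for structured action sets. Our argument also needs a fixed action set, so it does not address the question of \citet{liu2024} on the $\Cinf$ rate for linear contextual bandits.

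\begin{thebibliography}{99}\small

\bibitem[Bartlett et~al.(2008)]{bartlett2008}
P.~Bartlett, V.~Dani, T.~Hayes, S.~Kakade, A.~Rakhlin, and A.~Tewari. High-probability regret bounds for bandit online linear optimization. \emph{COLT}, 2008.

\bibitem[Bogunovic et~al.(2021)]{bogunovic2021}
I.~Bogunovic, A.~Losalka, A.~Krause, and J.~Scarlett. Stochastic linear bandits robust to adversarial attacks. \emph{AISTATS}, 2021.

\bibitem[Bubeck et~al.(2012)]{bubeck2012}
S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.

\bibitem[Catoni(2012)]{catoni2012}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4), 2012.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

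\bibitem[Dani et~al.(2007)]{dani2007}
V.~Dani, T.~Hayes, and S.~Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.

\bibitem[Di and Gu(2026)]{di2026}
Q.~Di and Q.~Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.

\bibitem[Foster et~al.(2020)]{foster2020}
D.~Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.

\bibitem[Freund et~al.(1997)]{freund1997}
Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.

\bibitem[He et~al.(2022)]{he2022}
J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.

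\bibitem[Koolen and van Erven(2015)]{koolen2015}
W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.

\bibitem[Lattimore et~al.(2020)]{lattimore2020}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Lee et~al.(2020)]{lee2020}
C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.

\bibitem[Liu et~al.(2024)]{liu2024}
H.~Liu, A.~Tajdini, A.~Wagenmaker, and C.-Y.~Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. \emph{NeurIPS}, 2024. arXiv:2410.07533.

\bibitem[Zimmert and Lattimore(2022)]{zimmert2022}
J.~Zimmert and T.~Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.

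\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Adversarial Linear Bandits.}
Exponential weights with least-squares estimates goes back to \citet{dani2007} and was sharpened by \citet{bubeck2012}. Per-round variance bonuses such as $b_t$ appear in \citet{bartlett2008} and \citet{zimmert2022}. Negative regret terms were used to cancel estimation errors by \citet{lee2020} and \citet{foster2020}.

\paragraph{Corruption-Robust Bandits.}
The closest works are \citet{liu2024} and \citet{di2026}, discussed in Section~\ref{sec:potential}. Giving less weight to high-leverage observations is the method of \citet{he2022} for stochastic rewards, and \citet{di2026} use it for adversarial rewards. The factor $s_t$ in Algorithm~\ref{alg:both} plays this role.

\paragraph{Multiplicative Updates.}
Polynomial updates follow the Prod algorithm of \citet{cesa2007}. Using $1\pm x+x^2/2$ to get exponential tails from two moments is the device of \citet{catoni2012}. Sampling in proportion to weight times learning rate, and keeping copies of an expert at several rates, come from \citet{gaillard2014} and \citet{koolen2015}. Inactive copies are treated like the sleeping experts of \citet{freund1997}.

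\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

The next three lemmas serve both algorithms. The first is deterministic.

\begin{lemma}\label{lem:potential}
For any positive factors $f_t$, the construction in Section~\ref{sec:potential} satisfies $M_t^{-1}\preceq B_t\preceq B_T$ for all $t\le T$. Moreover, for every $v\in\calV$,
\begin{equation}\label{eq:potential}
\sum_t\log f_t(v)-\sum_t\log\langle q_t,f_t\rangle+\eta\alpha\min\{\|v\|_{B_T}^2,D\}\le\log N+\eta\alpha H.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\R^d$ and $\tau\ge0$, the matrix $B_t+\tau yy^\top$ is feasible in \eqref{eq:W}. For small $\tau$, the same vectors lie strictly below the cap as at $\tau=0$. Minimality gives
\[
0\le\frac1{\eta\alpha}\frac{\mathrm d}{\mathrm d\tau}\log W_t(B_t+\tau yy^\top)\Big|_{\tau=0^+}
=\gamma\|y\|_2^2-y^\top B_t^{-1}y+\sum_{v\text{ active}}q_t(v)(v^\top y)^2 .
\]
The right side is $y^\top(M_t-B_t^{-1})y$. Hence $M_t^{-1}\preceq B_t$, and $B_t\preceq B_T$ holds by construction.

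Minimality also gives $W_{t+1}(B_t)=\langle q_t,f_t\rangle W_t(B_t)\le\langle q_t,f_t\rangle W_t(B_{t-1})$. Since $h\ge0$,
\[
e^{\eta\alpha\min\{\|v\|_{B_T}^2,D\}}\prod_tf_t(v)\le W_{T+1}(B_T)\le W_1(I)\prod_t\langle q_t,f_t\rangle .
\]
Take logarithms and use $W_1(I)\le Ne^{\eta\alpha H}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\omega_t\in[0,1]$ be determined by the learner's draw. Suppose that $M_t=\gamma I+\E_t[\omega_ta_ta_t^\top]$ and $\hat\theta_t=\omega_tM_t^{-1}a_tr_t$, and put $e_t=\epsilon_t+\sqrt{\gamma d}$. For every $y\in\R^d$,
\[
\big|y^\top(\E_t[\hat\theta_t]-\theta_t)\big|\le e_t\|y\|_{M_t^{-1}},
\qquad
\E_t\big[(y^\top\hat\theta_t)^2\big]\le9\|y\|_{M_t^{-1}}^2 .
\]
\end{lemma}

\begin{proof}
Write $y^\top\hat\theta_t=kr_t$ with $k=\omega_ty^\top M_t^{-1}a_t$. Since $\omega_t^2\le\omega_t$, we have $\E_t[k^2]\le\|y\|_{M_t^{-1}}^2$. Together with $|r_t|\le3$, this proves the second claim. Next,
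\[
\E_t[kr_t]-y^\top\theta_t=\E_t[k\,\epsilon_t(a_t)]-\gamma\,y^\top M_t^{-1}\theta_t .
\]
Apply Cauchy--Schwarz to both terms, using $\gamma\|\theta_t\|_{M_t^{-1}}\le\sqrt\gamma\,\|\theta_t\|_2\le\sqrt{\gamma d}$.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $Y_t>0$ be integrable and determined by the end of round $t$. With probability at least $1-e^{-L}$, we have $\sum_t\log Y_t\le\sum_t(\E_t[Y_t]-1)+L$.
\end{lemma}

\begin{proof}
The product $\prod_t(Y_t/\E_t[Y_t])$ has mean one. Apply Markov's inequality and $\log x\le x-1$.
\end{proof}

In every application below, $Y_t$ is bounded because $M_t\succeq\gamma I$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Put $\bar C=\Cinf+1$, so that $\sum_te_t\le\bar C$. Lemma~\ref{lem:moments} with $\omega_t=1$ gives, for each $a$ and either sign,
\[
\E_t\big[\psi(\pm\eta a^\top\hat\theta_t)\big]-1\le\pm\eta a^\top\theta_t+\eta e_t\|a\|_{M_t^{-1}}+5\eta^2\|a\|_{M_t^{-1}}^2 .
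\]
Apply Lemma~\ref{lem:markov} to $Y_t=\langle q_t,f_t\rangle$. By \eqref{eq:M}, Jensen's inequality and $d\le H$,
\begin{equation}\label{eq:learner}
\sum_t\log\langle q_t,f_t\rangle\le\eta\sum_t\mu_t^\top\theta_t+\eta\bar C\sqrt H+5\eta^2HT+L .
\end{equation}
For each $u\in\calA$, apply it also to $Y_t=\psi(-\eta u^\top\hat\theta_t)$. By \eqref{eq:psi} and $M_t^{-1}\preceq B_T$,
\begin{equation}\label{eq:comparator}
-\sum_t\log f_t(u)\le-\eta\sum_tu^\top\theta_t+\eta\bar C\|u\|_{B_T}+5\eta^2T\|u\|_{B_T}^2+L .
\end{equation}
These $K+1$ inequalities and \eqref{eq:azuma} hold together with probability at least $1-(K+2)e^{-L}=1-\delta$.

Add \eqref{eq:potential}, \eqref{eq:learner} and \eqref{eq:comparator}. The sums of logarithms cancel. Dividing by $\eta$, and using $\log K\le L$ and $\alpha=5\eta T+\bar C/\sqrt H$, we get
\[
R(u)\le\frac{3L}\eta+10\eta HT+2\bar C\sqrt H+\bar C\Big(\|u\|_{B_T}-\frac{\|u\|_{B_T}^2}{\sqrt H}\Big)
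\le13\sqrt{HLT}+\frac94\bar C\sqrt H,
\]
since $x-x^2/\sqrt H\le\sqrt H/4$. Now \eqref{eq:azuma} and $H\ge2$ give the first claim. Finally, $H\le2+d\log(dT^2)=\order(d\log T)$, and $L=\order(d\log T+\log(1/\delta))$ on the net of Section~\ref{sec:prelim}.
\end{proof}

\section{Proof of Theorem~\ref{thm:both}}\label{app:strong}

Since $d\le T$ and $L\ge1$, we have $\eta\ge1/T$. We first choose a copy of each comparator.

\begin{lemma}\label{lem:scale}
In Algorithm~\ref{alg:both}, $z_t>0$ in every round. Every $u\in\calA$ has a copy $su$ that is active in all rounds and satisfies $s=1$ or $\|su\|_{B_T}^2\ge2H$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:W} is nondecreasing in $B$, while $W_t(B_t)\le W_t(B_{t-1})$. Hence $h(B_t)\le h(B_{t-1})\le\dots\le h(I)<H$. The smallest scale has $s^2\le T^{-4}\le\gamma$, so \eqref{eq:h} gives
\[
\|su\|_{B_t}^2\le\gamma\tr(B_t)<2H<D .
\]
Copies at this scale are therefore always active, and $z_t>0$. Now take the largest $s\in S$ with $\|su\|_{B_T}^2<D$. This copy is always active because $B_t\preceq B_T$. If $s<1$, maximality gives $\|2su\|_{B_T}^2\ge D=8H$.
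\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Note that $L/\eta=\eta dT=\sqrt{dTL}$. If $\eta d>1/100$, the theorem follows from $\Reg_T\le2T$. Otherwise,
\[
H\le6d\log(1/\eta)\le6d\log T,\qquad
\eta^2H\le6(\eta d)\,\eta\log(1/\eta)\le\frac1{80}.
\]
For active $v$, Lemma~\ref{lem:potential} gives $1+\|v\|_{M_t^{-1}}\le1+\sqrt{8H}\le4\sqrt H$, and so $b_t(v)\le1$. By \eqref{eq:M}, $\langle q_t,b_t\rangle\le5\eta^2(2+2d)\le20\eta^2d$. The sampling rule gives
\begin{equation}\label{eq:sampling}
M_t=\gamma I+\E_t[z_ts_t\,a_ta_t^\top],
\qquad
\sum_{v=sa\text{ active}}q_t(v)\,s(a-\mu_t)=0 .
\end{equation}
Thus Lemma~\ref{lem:moments} applies with $\omega_t=z_ts_t$.

\medskip\noindent\textbf{Weak corruption.}
Let $m_t(v)=\E_t[X_t(v)]$. We have $|\E_t[r_t]-\mu_t^\top\theta_t|\le\epsilon_t$ and $|r_t|\le3$. For active $v=sa$, Lemma~\ref{lem:moments} and the triangle inequality in $L^2$ therefore give
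\begin{equation}\label{eq:mX}
\big|m_t(v)-\eta s(a-\mu_t)^\top\theta_t\big|\le4\eta\sqrt H\,e_t,
\qquad
\E_t[X_t(v)^2]\le9\eta^2\big(1+\|v\|_{M_t^{-1}}\big)^2\le2b_t(v).
\end{equation}
Suppressing $v$, it follows that $\E_t[\psi(\pm X_t)]\le1\pm m_t+b_t$ and $|m_t|\le\sqrt2$. Since $b_t\le1$, we also get
\[
\E_t[f_t]\le(1+m_t+b_t)(1+2b_t)\le1+m_t+8b_t .
\]
These three bounds hold trivially for inactive copies.

Apply Lemma~\ref{lem:markov} to $Y_t=\langle q_t,f_t\rangle$, using \eqref{eq:sampling} and \eqref{eq:mX}. Apply it also to $Y_t=\psi(-X_t(v))$ for each $v\in\calV$, using \eqref{eq:psi}. With probability at least $1-\delta$, inequality \eqref{eq:azuma} holds together with
\begin{equation}\label{eq:two}
\begin{aligned}
\sum_t\log\langle q_t,f_t\rangle&\le4\eta\sqrt H\sum_te_t+160\eta^2dT+L,\\
-\sum_t\log f_t(v)&\le-\sum_tm_t(v)+L\qquad\text{for all }v\in\calV .
\end{aligned}
\end{equation}
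On this event, fix $u\in\calA$ and take the copy $v=su$ from Lemma~\ref{lem:scale}. By \eqref{eq:mX},
\[
\sum_tm_t(v)\ge\eta sR(u)-4\eta\sqrt H\sum_te_t .
\]
Adding \eqref{eq:potential} to \eqref{eq:two} and dividing by $\eta$ gives
\[
sR(u)+\alpha\|su\|_{B_T}^2\le\alpha H+163\sqrt{dTL}+8\sqrt H\sum_te_t .
\]
Here $\sum_te_t\le\Cinf+\eta^2\sqrt d\,T$ and $8\eta\sqrt H\le1$, so the last term is at most $\Gamma+\sqrt{dTL}$. By the choice of $\alpha$,
\begin{equation}\label{eq:final}
sR(u)+\alpha\|su\|_{B_T}^2\le2\alpha H .
\end{equation}

\medskip\noindent\textbf{Strong corruption.}
Along the actual run of the algorithm, define $X_t^0$ and $f_t^0$ by replacing $r_t$ with $r_t-\epsilon_t(a_t)$ in $\hat\theta_t$ and $X_t$. Keep $q_t$, $M_t$, $b_t$ and the draw unchanged. The derivation of \eqref{eq:mX} and \eqref{eq:two} did not use how the weights are updated. Both therefore hold for $X_t^0$ and $f_t^0$, with $m_t=\E_t[X_t^0]$ and $e_t=\sqrt{\gamma d}$.

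The drawn copy $s_ta_t$ is active. For every active $v$, Cauchy--Schwarz and $M_t^{-1}\preceq B_t$ give
\[
|X_t(v)-X_t^0(v)|\le\eta\big(\|v\|_{B_t}\|s_ta_t\|_{B_t}+1\big)|\epsilon_t(a_t)|\le9\eta H|\epsilon_t(a_t)| .
\]
The function $\log\psi$ is $1$-Lipschitz, since its derivative is $2(1+x)/(1+(1+x)^2)$. Replacing $f_t$ by $f_t^0$ thus changes each of $\log f_t(v)$ and $\log\langle q_t,f_t\rangle$ by at most $9\eta H|\epsilon_t(a_t)|$. Hence \eqref{eq:potential} holds for $f_t^0$ with $18\eta HC=\eta\Gamma$ added to its right side. The same addition as before gives \eqref{eq:final}.

\medskip\noindent\textbf{Bounding the regret.}
If $s=1$, then \eqref{eq:final} gives $R(u)\le2\alpha H$. If $s<1$, then $\|su\|_{B_T}^2\ge2H$, and \eqref{eq:final} gives $R(u)\le0$. By \eqref{eq:azuma},
\[
\Reg_T\le2\alpha H+\sqrt{2TL}\le330\sqrt{dTL}+2\Gamma .
\]
The theorem follows from $L=\order(\log(KT/\delta))$ and $H\le6d\log T$, with $K\le(3T)^d$ for a general action set.
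\end{proof}

\end{document}
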